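# Sharpening Neymanian inference for main effects in $2^K$ factorial designs with binary outcomes and monotone factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized $2^K$ factorial design, the Neymanian variance estimator for a main effect is biased upward in proportion to the variance of the individual effects. For binary outcomes, Lu (2019a, b) reduced the bias by bounding that variance from below. In a balanced design, however, no bound valid for all populations can remove more than a fraction $2^{-K}$ of the Neymanian variance. We show that this barrier disappears when the *other* factors are monotone, meaning that each acts in one direction on all units. Under this assumption we derive a closed-form lower bound from the $K$ main effects. We construct populations that attain it whenever the absolute main effects sum to at most one. In balanced designs the bound can remove half of the Neymanian variance for every $K$, and monotonicity never allows more.

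When all factors are monotone, we also ask what the full table of cell means adds. For $K=2$ it adds nothing. For additive means we determine the least second moment of the individual effects within a factor $9/8$. In general, deciding whether the sharp bound given the table is zero is NP-complete.

## 1. Introduction

Factorial experiments evaluate several interventions on one set of subjects, and in medicine their outcomes are often binary. Dasgupta et al. (2015) developed an analysis of $2^K$ designs in which the potential outcomes are fixed and only the assignment is random. The sampling variance of an estimated effect then involves the variance of the individual effects, which are never observed. The classic Neymanian estimator replaces this term by zero and is therefore conservative.

A positive lower bound on the term shortens confidence intervals. For two arms, such bounds are due to Robins (1988) and Ding and Dasgupta (2016) for binary outcomes, and to Aronow et al. (2014) for general outcomes. Lu (2019a) treated $2^2$ designs with binary outcomes, and Lu (2019b) extended the bound to $2^K$ designs. Gao et al. (2024) compute sharp bounds for any number of arms by multi-marginal optimal transport. All these bounds allow every joint distribution of the potential outcomes, and as a result their benefit decays exponentially in $K$ in balanced designs. On the Bayesian side, Sanki and Dasgupta (2026) vary the joint distribution within a Gaussian copula model.

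We impose instead the monotone response assumption of Manski (1997). VanderWeele and Robins (2008) used it to detect interactions between binary causes, and Côté and Wang (2026) to bound probabilities involving two potential outcomes. With two arms and a binary outcome it cannot improve the variance bound, because monotone populations are already the least favorable ones. Lu (2019a) accordingly called the least favorable condition in the $2^2$ design "generalized monotonicity." That condition, however, may require another factor to help some units and harm others. Excluding this behavior has large consequences.

1. If the other factors are monotone, the main effects yield an explicit lower bound (Theorem 1). Nothing is assumed about the factor under study. The bound is the best possible function of the main effects whenever their absolute values sum to at most one (Theorem 2).
2. Under the same assumption, a cap on the total of the other absolute main effects gives a positive bound, uniformly in $K$, exactly when the cap is below the Takagi function of the effect under study (Corollary 1).
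3. In balanced designs, the ceiling on the variance reduction rises from $2^{-K}$ to $1/2$, and the latter is reached (Proposition 1).
4. If all factors are monotone, the cell means can give more. We quantify this for $K=2$ and for additive means (Theorem 3), and show that the general sharp bound is NP-hard to compute (Theorem 4).

The main borrowed tool is the edge-isoperimetric theorem of Harper (1964), whose connection with the Takagi function is due to Guu (2000) and Lev (2012). We know of no earlier use of it for variance bounds in experiments.

Section 2 fixes the notation. Section 3 presents the bounds and the resulting estimator. Sections 4 and 5 give numerical and empirical examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Randomization-based inference for $2^K$ factorial designs with binary outcomes

### 2.1. Factorial effects and monotone factors

There are $N$ units and $K=m+1\ge2$ factors with levels 0 and 1. We study factor $K$, and write a treatment combination as $z=(x,w)$ with $x\in\{0,1\}^m$ and $w\in\{0,1\}$. Unit $i$ has fixed potential outcomes $Y_i(z)\in\{0,1\}$, and we call the function $Y_i$ its *response*. Angle brackets denote averages over units, so the cell means are $p(z)=\langle Y_i(z)\rangle$. The individual and population main effects are
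$$\tau_{ik}=2^{-m}\sum_z(2z_k-1)Y_i(z),\qquad \bar\tau_k=\langle\tau_{ik}\rangle .$$
For the factor under study we abbreviate
$$\tau_i=\tau_{iK},\qquad t=\bar\tau_K,\qquad v=\langle(\tau_i-t)^2\rangle .$$
The quantity $S^2(\bar\tau_K)$ of Lu (2019a) is $Nv/(N-1)$.

Let $z^{(k)}$ be $z$ with coordinate $k$ flipped. The *influence* of factor $k$ is
$$\iota_k=2^{-K}\sum_z\big\langle|Y_i(z)-Y_i(z^{(k)})|\big\rangle .$$
Factor $k$ is *monotone* if all responses are nondecreasing in $z_k$, or all are nonincreasing in $z_k$. In that case $\iota_k=|\bar\tau_k|$. In general $\iota_k=|\bar\tau_k|+2\delta_k$, where $\delta_k$ is the fraction of pairs (unit, setting of the other factors) at which factor $k$ acts in its less common direction.

A population is *increasing* if every response is nondecreasing in all $K$ coordinates. If all factors are monotone, relabeling the levels makes the population increasing.

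### 2.2. Neymanian inference

Complete randomization assigns $n_z\ge2$ units to combination $z$. Let $\hat p(z)$ be the observed means, $\hat\tau_k=2^{-m}\sum_z(2z_k-1)\hat p(z)$, and $\hat t=\hat\tau_K$. These estimators are unbiased. The classic variance estimator and its bias are (Dasgupta et al., 2015)
$$\hat V_{\rm N}=4^{-m}\sum_z\frac{\hat p(z)\{1-\hat p(z)\}}{n_z-1},\qquad {\rm E}\hat V_{\rm N}-{\rm Var}(\hat t)=\frac{v}{N-1}.\tag{1}$$
In a balanced design,
$${\rm E}\hat V_{\rm N}=\frac{4\bar\sigma^2}{N-1},\qquad \bar\sigma^2=2^{-K}\sum_zp(z)\{1-p(z)\}.\tag{2}$$
A lower bound $b$ for $v$ therefore removes the fraction $b/(4\bar\sigma^2)$ of the Neymanian variance.

## 3. Improving the variance estimator with monotone factors

### 3.1. Background

Lu (2019a, b) proved that
$$v\ge\max\{|t|(2^{-m}-|t|),0\}.\tag{3}$$

**Example 1.** Let $K=2$ and $p(x,w)=w/2$. The right side of (3) is zero. It is attained when half the units have response $wx$ and half have response $w(1-x)$, so that the first factor helps one half and harms the other. If the first factor is monotone, its zero main effect means that it affects nobody. Then $\tau_i\in\{0,1\}$ and $v=1/4$. In a balanced design the true sampling variance is half the Neymanian one.

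The task is to extend this reasoning to many factors with nonzero effects.

### 3.2. Sharp lower bound from the main effects

For real $s$ and integers $j,r\ge0$, define
$$d_j(s)={\rm dist}(s,2^{-j}\mathbb Z),\qquad q_j(s)=d_j(s)\{2^{-j}-d_j(s)\},\qquad T_r(s)=\sum_{u\ge r}d_u(s).$$
The function $T=T_0$ is Takagi's continuous, nowhere differentiable function. The number $q_j(s)$ is the variance of the unbiased random rounding of $s$ to its neighbors in $2^{-j}\mathbb Z$.

We need two lemmas. The first says that a fractional individual effect requires influence from the other factors. The second turns this into a variance bound.

**Lemma 1.** Let $g:\{0,1\}^m\to\mathbb Z$ have mean $\mu$, and put $b_k(g)=2^{-m-1}\sum_x|g(x)-g(x^{(k)})|$. For every $R\subset\{1,\dots,m\}$ of size $r$,
$$\sum_{k\notin R}b_k(g)\ge T_r(\mu).$$

**Lemma 2.** For all integers $0\le r\le j$,
$$v\ge q_j(t)-2^{-j-1}\Big\{\langle T_r(\tau_i)\rangle-\sum_{u=r}^{j-1}d_u(t)\Big\}.$$

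For a nonnegative vector $a=(a_1,\dots,a_m)$, let $A_r$ be the sum of its $m-r$ smallest entries. Thus $A_0$ is the total and $A_m=0$. Define
$$L(t,a)=\max_{0\le r\le j\le m}\Big[q_j(t)-2^{-j-1}\Big\{A_r-\sum_{u=r}^{j-1}d_u(t)\Big\}\Big].\tag{4}$$

**Theorem 1.** If $\iota_k\le a_k$ for $k=1,\dots,m$, then $v\ge L(t,a)$. In particular, if factors $1,\dots,m$ are monotone, this holds with $a_k=|\bar\tau_k|$.

For sharpness we may take $t\ge0$, since $L$ is even in $t$. Let $\kappa$ be the largest number in $[0,m]$ for which the quantities $D_u=d_u(t)\min\{1,(\kappa-u)_+\}$ satisfy
$$\sum_{u=r}^{m-1}D_u\le A_r\qquad(r=0,\dots,m-1).\tag{5}$$
Write $\kappa=J+\lambda$ with $J=\lfloor\kappa\rfloor$.

**Theorem 2.** Let $t\in[0,1]$ and $a\in[0,1]^m$ be rational. Then
$$L(t,a)=(1-\lambda)q_J(t)+\lambda q_{J+1}(t).\tag{6}$$
For some $N$, and all its multiples, there is an increasing population with
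$$\bar\tau_K=t,\qquad \bar\tau_k\le a_k\quad(k\le m),\qquad v=L(t,a).$$
If $t+A_0\le1$, it can be chosen with $\bar\tau_k=a_k$ for all $k\le m$.

So Theorem 1 is always sharp given caps on the influences, and it is sharp given the exact main effects when $\sum_k|\bar\tau_k|\le1$. The last condition holds whenever the cell means have no interactions among three or more factors. In that case $\sum_k|\bar\tau_k|$ is the difference between the means of two opposite cells.

Three special cases help to read (6).

* With no assumption, take $a_k=1$. Then $L=q_m(t)$, which equals (3) for $|t|\le2^{-m}$. For larger $|t|\notin2^{-m}\mathbb Z$ it is positive while (3) is zero. Thus (3) is not sharp there, although it was stated to be. This elementary correction uses only $\tau_i\in2^{-m}\mathbb Z$.
* If $A_0\le\min(t,1-t)$, then $L=t(1-t)-A_0/2$ for every $K$. At $A_0=0$ this is the two-arm bound of Ding and Dasgupta (2016).
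* If $K=2$, then $L=t(1-t)-\frac12\min(a_1,t,1-t)$.

In general, (6) interpolates the assumption-free bounds for $J+1$ and $J+2$ factors. Monotonicity thus replaces $K$ by an effective number of factors $1+\kappa$, which the main effects determine.

**Corollary 1.** Fix a rational $t\in[0,1]$ and $A\ge0$. Consider all $K$, all $N$, and all populations in which factors $1,\dots,m$ are monotone, $\bar\tau_K=t$, and $\sum_{k\le m}|\bar\tau_k|\le A$. The infimum of $v$ is positive if and only if $A<T(t)$.

**Example 2.** Let $K=5$, $t=0.2$ and $a=(0.1,0.1,0.05,0.05)$. Then $\kappa=1.5$ and $L=(0.06+0.01)/2=0.035$. Bound (3) is zero, and $q_4(t)=0.000625$.

### 3.3. What the cell means can add

Lu (2019a) defines sharpness relative to all the cell means. We now adopt that standard for increasing populations with $t>0$.

For $R\subset\{1,\dots,m\}$ and a setting $y$ of the factors in $R$, let $(y,\mathbf 1)$ be the combination with all remaining factors, including factor $K$, at level 1. Define $(y,\mathbf 0)$ likewise, and put
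$$\rho_R=2^{-|R|}\sum_y\{p(y,\mathbf 1)-p(y,\mathbf 0)\},\qquad G=\min_R 2^{|R|}\rho_R/t .$$

**Theorem 3.** Consider an increasing population with $t>0$, and let $a_k=\bar\tau_k$.

(a) If $K=2$, some increasing population with the same $N$ and cell means has $v=L(t,a)$.

(b) For every $K$, we have $v+t^2\ge t/G$.

(c) Suppose the means are additive: $p(x,w)=p_0+tw+\sum_ka_kx_k$. Then some increasing population, possibly of another size, has the same means and satisfies $v+t^2\le\frac98\,t/G$. If $G$ is a power of two, it satisfies $v+t^2=t/G$.

The cell means can carry information that the main effects do not. For example, take additive means with $K=8$ and all main effects equal to $0.1$. Then $G=8$ and the least possible $v$ is $0.0025$, whereas $L=q_7(0.1)\le4^{-8}$.

One might hope for a formula covering every table. The next result rules out an efficiently computable one unless ${\rm P}={\rm NP}$. The input lists all $2^K$ cells, so the difficulty is not simply the size of the table.

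**Theorem 4.** Given the $2^K$ counts $Np(z)$, with $N=2^{K+1}$, it is NP-complete to decide whether some increasing population has these counts and $v=0$.

### 3.4. The resulting variance estimator

We first determine the largest possible gain.

**Proposition 1.** Fix a population.

(a) Some population with the same $N$ and cell means has $v\le2^{-K}\cdot4\bar\sigma^2$.

(b) Some population with the same $N$ and cell means has $v\le2\bar\sigma^2$, and keeps every monotone factor monotone in the same direction.

(c) If $p(x,w)=tw$ with $0<t<1$, then $L(t,0)=2\bar\sigma^2$.

By (2), in a balanced design an assumption-free bound removes at most a fraction $2^{-K}$ of the Neymanian variance. A bound based on monotone factors removes at most one half, and $L$ reaches one half for every $K$.

With $\hat a=(|\hat\tau_1|,\dots,|\hat\tau_m|)$, define
$$\hat V_{\rm M}=\Big\{\hat V_{\rm N}-\frac{L(\hat t,\hat a)}{N-1}\Big\}_+ .$$
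Since $L\ge q_m$, the subtracted term is at least that of Lu (2019a, b) for every data set.

**Proposition 2.** Consider a sequence of balanced designs with $N\to\infty$ and $n_z\ge2$, where $K$ may grow. Suppose that factors $1,\dots,m$ are monotone and that $N{\rm Var}(\hat t)$ is bounded away from zero. With $a_k=|\bar\tau_k|$,
$$N\hat V_{\rm M}=N{\rm Var}(\hat t)+v-L(t,a)+o_p(1).$$
The Normal confidence interval based on $\hat t$ and $\hat V_{\rm M}$ has at least its nominal coverage asymptotically.

## 4. Numerical comparison

Take a balanced design with $p(x,w)=0.05+0.3w+(0.1/m)\sum_kx_k$. Here $L=0.16$ for every $K$, and $4\bar\sigma^2=0.66-0.01/m$. The table shows the fraction of the Neymanian variance that each bound removes, calculated from (2).

| $K$ | Bound (3) | $q_m(t)$, no assumption | $L$, monotone factors |
|---|---|---|---|
| 2 | 9.2% | 9.2% | 24.6% |
| 3 | 0 | 1.5% | 24.4% |
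| 4 | 0 | 0.57% | 24.4% |
| 6 | 0 | 0.04% | 24.3% |

In this example $L$ is sharp even given all the cell means. To see this, give each of the responses $wx_k$ and $\max(w,x_k)$ to a fraction $0.1/m$ of the units. Give the response $w$ to a fraction $0.2$, the response 1 to a fraction $0.05$, and the response 0 to the rest. This population has the stated means and $v=0.16$.

## 5. An empirical example

Lu (2019a) re-analyzed the smoking cessation trial of Ahluwalia et al. (2006), which crossed nicotine gum with two forms of counseling. The quit rates under the two forms were $13/189$ and $29/188$ with placebo, and $19/189$ and $34/189$ with gum. The estimated main effects are $\hat t=0.0824$ for counseling and $0.0287$ for gum. Bound (3) is estimated as $0.0344$, which gives 92.1% of the classic variance estimate.

Suppose that gum prevents nobody from quitting. The estimated bound then rises to $0.0613$, and the variance estimate falls to 85.9% of the classic one. The 95% interval becomes $(0.039,0.126)$, against the classic $(0.035,0.129)$.

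The data cannot confirm this assumption, but Theorem 1 also gives a sensitivity analysis. If gum is harmful in a fraction $\delta$ of the comparisons, the estimated bound is $\max(0.0613-\delta,\,0.0344)$. Some additional gain remains until $\delta$ reaches about 2.7%.

## 6. Concluding remarks

Without assumptions, the improvement of Lu (2019a) must fade exponentially as factors are added to a balanced design. When the other factors are monotone, the improvement is governed by the size of their effects, and it can remain substantial however many there are.

The lower bound extends to an interaction among $s<K$ factors. Apply Lemma 1 to the $s$-fold difference of $Y_i$, an integer-valued function of the other $K-s$ factors. If $t$ now denotes the interaction and $a$ bounds the influences of those factors, the proof of Theorem 1 gives $v\ge4^{1-s}L(2^{s-1}t,2^{s-1}a)$. Our sharpness results concern main effects only.

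Three questions remain open. The first is the sharp bound given exact main effects whose absolute values sum to more than one. The second is whether the sharp bound given all cell means can be approximated efficiently to a fixed additive error, which Theorem 4 does not exclude. The third is how to make the estimator conservative in finite samples, since Proposition 2 is asymptotic.

## References

Ahluwalia, J. S., et al. (2006). The effects of nicotine gum and counseling among African American light smokers: a 2×2 factorial design. *Addiction*, 101:883–891.

Allaart, P. C. and Kawamura, K. (2011). The Takagi function: a survey. *Real Anal. Exchange*, 37:1–54.

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.*, 42:850–871.

Côté, B. and Wang, R. (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

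Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *J. R. Stat. Soc. B*, 77:727–753.

Ding, P. and Dasgupta, T. (2016). A potential tale of two-by-two tables from completely randomized experiments. *J. Amer. Statist. Assoc.*, 111:157–168.

Gao, Z., Ge, S., and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Guu, C. J. (2000). The McFunction. *Discrete Math.*, 213:163–167.

Harper, L. H. (1964). Optimal assignments of numbers to vertices. *J. SIAM*, 12:131–135.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.*, 22:558–566.

Lev, V. F. (2012). Edge-isoperimetric problem for Cayley graphs and generalized Takagi function. arXiv:1202.2566.

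Lu, J. (2019a). Sharpening randomization-based causal inference for $2^2$ factorial designs with binary outcomes. *Stat. Methods Med. Res.*, 28:1064–1078. arXiv:1711.04432.

Lu, J. (2019b). Improved Neymanian analysis for $2^K$ factorial designs with binary outcomes. arXiv:1803.04503.

Manski, C. F. (1997). Monotone treatment response. *Econometrica*, 65:1311–1334.

Rado, R. (1952). An inequality. *J. London Math. Soc.*, 27:1–6.

Robins, J. M. (1988). Confidence intervals for causal parameters. *Stat. Med.*, 7:773–785.

Sanki, A. and Dasgupta, T. (2026). Sensitivity analysis for Bayesian causal inference from randomized experiments with binary outcomes. arXiv:2612.17635.

VanderWeele, T. J. and Robins, J. M. (2008). Empirical and counterfactual conditions for sufficient cause interactions. *Biometrika*, 95:49–61.

## Appendix A. Proofs

### A.1. The lower bound

We use Harper's theorem in the form given by Lev (2012, Corollary 1): a subset of $\{0,1\}^m$ of density $\mu$ is joined to its complement by at least $2^mT(\mu)$ edges of the cube.

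**Proof of Lemma 1.** Each $d_u$ is the distance to a subgroup containing $\mathbb Z$, so $T$ is subadditive and has period one. If $r=m$, both sides of the claim are zero.

Suppose $r=0$. Adding an integer to $g$ changes neither side, so assume $g\ge0$. Write $g=\sum_{l\ge1}g_l$, where $g_l=1\{g\ge l\}$ has mean $\mu_l$. Then $b_k(g)=\sum_lb_k(g_l)$, and $2^m\sum_kb_k(g_l)$ counts the boundary edges of $\{g\ge l\}$. Hence
$$\sum_kb_k(g)\ge\sum_lT(\mu_l)\ge T(\mu).$$

For $0<r<m$, apply this to the $2^r$ restrictions of $g$ obtained by fixing $x_R=y$. Their means $\mu_y$ sum to $2^r\mu$, so
$$\sum_{k\notin R}b_k(g)\ge2^{-r}\sum_yT(\mu_y)\ge2^{-r}T(2^r\mu)=T_r(\mu).\qquad\square$$

**Proof of Lemma 2.** We have
$$q_l-q_{l+1}=2^{-l-1}d_l.\tag{7}$$
By scaling, periodicity and symmetry, it suffices to check this for $l=0$ and $s\in[0,1/2]$, where it reads $s(1-s)-s(1/2-s)=s/2$. Summing gives $q_l=\sum_{u\ge l}2^{-u-1}d_u$. This is the classical expansion of a parabola in tent functions (see Allaart and Kawamura, 2011).

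The function $s^2+q_l(s)$ interpolates $s^2$ linearly between the points of $2^{-l}\mathbb Z$, so it is convex. Jensen's inequality gives
$$v\ge q_l(t)-\langle q_l(\tau_i)\rangle.\tag{8}$$

Put $\omega_r=2^{r-j}$, and $\omega_l=2^{l-j-1}$ for $r<l\le j$. Then $\sum_{l=r}^u\omega_l=2^{u-j}$ for $r\le u\le j$. In particular the weights sum to one, and
$$Q:=\sum_{l=r}^j\omega_lq_l=2^{-j-1}\sum_{u=r}^{j-1}d_u+q_j\le2^{-j-1}T_r.\tag{9}$$
Averaging (8) with these weights gives $v\ge Q(t)-2^{-j-1}\langle T_r(\tau_i)\rangle$, as claimed. $\square$

**Proof of Theorem 1.** The function $g_i(x)=Y_i(x,1)-Y_i(x,0)$ is integer-valued with mean $\tau_i$. The triangle inequality gives $\langle b_k(g_i)\rangle\le\iota_k\le a_k$. Let $R$ index the $r$ largest entries of $a$. Lemma 1 yields
$$\langle T_r(\tau_i)\rangle\le A_r.\tag{10}$$
Substitute this in Lemma 2 and maximize over $r$ and $j$. $\square$

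### A.2. Extremal populations

We describe a population by the fractions of units having each response. Rational fractions are realized by some $N$ and all its multiples.

Let $U(x)=\sum_{k=1}^m2^{-k}x_k$. For $0\le\mu\le\theta\le1$ in $2^{-m}\mathbb Z$, define the increasing response
$$f_{\theta,\mu}(x,w)=1\{U(x)+\mu w\ge\theta\}.$$

**Lemma 3.** For the response $f_{\theta,\mu}$, the main effect of factor $K$ is $\mu$. The main effect of factor $k\le m$ is $d_{k-1}(\theta)+d_{k-1}(\theta-\mu)$.

**Proof.** The first claim holds because $U$ takes each value in $2^{-m}\mathbb Z\cap[0,1)$ once.

For the second, we count the edges in direction $k$ on which $1\{U\ge\theta\}$ changes. At the ends of an edge in that direction, $U$ equals $c+y$ and $c+y+2^{-k}$. Here $c\in2^{1-k}\mathbb Z\cap[0,1)$ and $y\in2^{-m}\mathbb Z\cap[0,2^{-k})$. A change occurs exactly when
$$\theta-c-2^{-k}\le y<\theta-c.$$
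This requires $0<\theta-c<2^{1-k}$, and then it holds for $2^m\min(\theta-c,\,2^{1-k}-\theta+c)$ values of $y$. The count is therefore $2^md_{k-1}(\theta)$. Add the counts for $w=0$ and $w=1$, and divide by $2^m$. $\square$

**Lemma 4.** Let $a$ and $c$ be rational vectors in $\mathbb R^m$. Suppose that $\sum_kc_k=A_0$ and $\sum_{k>r}c_k\le A_r$ for all $r$. Then $a$ is a rational convex combination of coordinate permutations of $c$.

**Proof.** The $r$ largest entries of $a$ sum to $A_0-A_r\le c_1+\dots+c_r$, so $c$ majorizes $a$. By Rado (1952), the vectors majorized by $c$ form the convex hull of its permutations. The admissible weights form a nonempty rational polytope, which has a rational vertex. $\square$

**Proof of Theorem 2.** The constraints (5) hold at $\kappa=0$. They are continuous and piecewise linear in $\kappa$ with rational coefficients, so $\kappa$ exists and is rational.

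*Step 1: the individual effects.* Give the units values $\mu_i\in2^{-m}\mathbb Z\cap[0,1]$ as follows. For a fraction $1-\lambda$ of the units, use the distribution of the unbiased rounding of $t$ to $2^{-J}\mathbb Z$. For a fraction $\lambda$, use the rounding to $2^{-J-1}\mathbb Z$. The $\mu_i$ have mean $t$. By (7), their variance is
$$v^*=(1-\lambda)q_J(t)+\lambda q_{J+1}(t)=q_J(t)-2^{-J-1}\lambda d_J(t).$$
If $u<j$, then $d_u$ is linear between consecutive points of $2^{-j}\mathbb Z$. If $u\ge j$, it vanishes at those points. Hence $\langle d_u(\mu_i)\rangle=D_u$.

*Step 2: $v^*\le L(t,a)$.* If $\kappa=m$, then $v^*=q_m(t)$ is the term $r=j=m$ of (4). If $\kappa<m$, a small increase of $\kappa$ changes only $D_J$. By maximality, (5) is an equality for some $r\le J$, that is,
$$\lambda d_J(t)=A_r-\sum_{u=r}^{J-1}d_u(t).$$
Thus $v^*$ is the term $(r,J)$ of (4).

*Step 3: the other main effects.* Give unit $i$ the response $f_{\theta_i,\mu_i}$, so that $\tau_i=\mu_i$. By Lemma 3, the choice $\theta_i=\mu_i$ gives
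$$(\bar\tau_1,\dots,\bar\tau_m)=(D_0,D_1,\dots,D_{m-1}).$$
Under the choice $\theta_i=\max(\mu_i,1/2)$, unit $i$ has effect $1-\mu_i$ for factor 1 and $d_{k-1}(\mu_i)$ for factors $2\le k\le m$. This gives the vector $(1-t,D_1,\dots,D_{m-1})$.

Put $c_1=A_0-\sum_{u\ge1}D_u$. We have $c_1\ge D_0$ by (5), and $1-t\ge d_0(t)\ge D_0$. So a mixture of the two populations has main effects
$$(\min\{c_1,1-t\},D_1,\dots,D_{m-1}).$$

Lemma 4 applies to $c=(c_1,D_1,\dots,D_{m-1})$. Mix copies of the population with factors $1,\dots,m$ permuted, using the weights from that lemma. The distribution of $\tau_i$ is unchanged, and now $\bar\tau_k\le a_k$ for all $k\le m$. If $t+A_0\le1$, then $c_1\le1-t$, and all these inequalities are equalities.

Theorem 1 applied to this population gives $v^*\ge L(t,a)$. Together with Step 2, this proves attainment and (6). $\square$

**Proof of Corollary 1.** If $A<T(t)$, choose $j$ with $\sum_{u<j}d_u(t)>A$. Lemma 2 and (10), with $r=0$, give
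$$v\ge2^{-j-1}\Big\{\sum_{u<j}d_u(t)-A\Big\}>0$$
for every $K$ and $N$.

If $A\ge T(t)$, take $a=(d_0(t),\dots,d_{m-1}(t))$. This vector is nonincreasing and has total at most $A$, and (5) holds with $\kappa=m$. Theorem 2 gives a population with $v=q_m(t)\le4^{-m-1}$. Let $m\to\infty$. $\square$

### A.3. Bounds from the cell means

The *nested* population with given means is $Y_i(z)=1\{i\le Np(z)\}$. It is monotone in every coordinate in which $p$ is monotone, in the same direction.

**Proof of Theorem 3.** (a) In the nested population $\tau_i\in\{0,1/2,1\}$, and the value $1/2$ occurs exactly for the responses $wx$ and $\max(w,x)$. Their total fraction is
$$p(1,1)-p(0,0)-|p(0,1)-p(1,0)|=t+a_1-|t-a_1|=2\min(t,a_1).$$
Therefore
$$v=t(1-t)-\langle\tau_i(1-\tau_i)\rangle=t(1-t)-\tfrac12\min(t,a_1).$$
This equals $L$, because $a_1\le1-t$.

(b) Fix $R$ of size $r$, and let $\mu_{iy}\ge0$ be the mean of $g_i$ on $\{x_R=y\}$. Since $\tau_i=2^{-r}\sum_y\mu_{iy}$, we have $\langle\tau_i^2\rangle\ge2^{-r}M$, where $M$ is the average of $\mu_{iy}^2$ over all pairs $(i,y)$.

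If $\mu_{iy}>0$, monotonicity gives $Y_i(y,\mathbf 1)-Y_i(y,\mathbf 0)=1$. The latter holds for a fraction $\rho_R$ of the pairs. The $\mu_{iy}$ average to $t$, so the Cauchy–Schwarz inequality gives $t^2\le\rho_RM$. Hence $v+t^2\ge2^{-r}t^2/\rho_R$ for every $R$.

(c) Here $G=\min_r2^r(1+A_r/t)\in[1,2^m]$. Choose a random variable $I$, supported on two consecutive integers in $\{0,\dots,m\}$, with ${\rm E}2^I=G$. For each $j$ and each $l=1,\dots,2^j$, give a fraction $t\Pr(I=j)$ of the units the response $f_{l2^{-j},\,2^{-j}}$. This uses a fraction $tG\le t+A_0$ of the units. We have
$$\sum_{l=1}^{2^j}f_{l2^{-j},\,2^{-j}}(x,w)=w+\lfloor2^jU(x)\rfloor=w+\sum_{k\le j}2^{j-k}x_k .$$
These units therefore contribute $tw+\sum_kc_kx_k$ to the cell means, where
$$\sum_{k>r}c_k=t\,{\rm E}(2^{I-r}-1)_+=t(2^{-r}G-1)_+\le A_r .$$
The second equality holds because $2^{I-r}-1$ cannot take both signs.

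Give a further fraction $t+A_0-tG$ the response $x_1$, which raises $\sum_kc_k$ to $A_0$. Give a fraction $p_0$ the response 1, and the remaining fraction $1-p_0-t-A_0\ge0$ the response 0. Mixing over permutations as in Lemma 4 now produces the required cell means.

This population has $\langle\tau_i^2\rangle=t\,{\rm E}2^{-I}$. If $\pi$ is the probability of the larger value of $I$, then
$$G\,{\rm E}2^{-I}=(1+\pi)(1-\pi/2)\le9/8.$$
If $G$ is a power of two, $I$ is constant and the product is one. $\square$

**Proof of Theorem 4.** The table of potential outcomes is a certificate of polynomial size, so the problem is in NP.

We reduce from the NP-complete problem of deciding whether a bipartite graph contains the complete bipartite graph $K_{s,s}$ (Garey and Johnson, 1979, problem GT24). Let the graph have $\nu$ vertices and $e$ edges. Leaving aside trivial instances, assume $s\ge2$, $2s\le\nu$ and $s^2\le e\le\nu^2/4$.

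*Embedding the graph.* Let $h$ be the least integer with $2^h\ge\nu^2$, and put $m=4h+2$. Then $2^K$ is polynomial in $\nu$. Introduce one extra label $*$ and $2s^2$ spare labels. Assign distinct words $c_u\in\{0,1\}^{2h}$ of weight $h$ to all vertices and labels, of which there are at most $\nu^2$. Let $B$ be the set of words of weight at most $h$, so that $|B|\ge\nu^2>e+2s^2$.

Let $F\subset\{0,1\}^m$ consist of the following *blocks* and *single points*:

* the block $\{(c_u,y,1,0):y\in B\}$ for each left vertex $u$, and for $u=*$;
* the block $\{(y,c_u,0,1):y\in B\}$ for each right vertex $u$;
* the edge point $(c_u,c_{u'},0,0)$ for each edge from a left vertex $u$ to a right vertex $u'$;
* the spare point $(c_*,c_\alpha,0,0)$ for each spare label $\alpha$.

Points in different blocks are incomparable, and so are different single points. An edge point lies immediately below one point in the block of each of its endpoints. A spare point lies immediately below one point in the block of $*$. There are no other relations between single points and blocks. It follows that any point lying between two points of $F$ belongs to $F$.

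Let $P$ be the set of points outside $F$ that lie above some point of $F$. By the last observation, both $P$ and $P\cup F$ are closed upward.

*The counts.* Set $p(x,0)=0$ for all $x$. Set $p(x,1)=1$ on $P$, and $p(x,1)=0$ outside $P\cup F$. On $F$, let the count $Np(x,1)$ be constant on each block, with these values:

* the block of $*$ has count $N-1$;
* the vertex blocks have counts totaling $(2s-1)N+1$, divided as evenly as possible;
* each edge point has count 1;
* the spare points have counts totaling $s^2N-e$, divided as evenly as possible.

Each block has a least element and a constant count. So in an increasing population with these counts, each response is constant on each block. The admissible responses thus correspond exactly to selections of blocks and single points in which an edge requires both its endpoints and a spare point requires $*$. For such a selection,
$$2^m\tau_i=|P|+|B|\cdot(\text{number of blocks})+(\text{number of single points}).$$
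On average, a unit selects $2s$ blocks and $s^2$ single points. There are fewer than $|B|$ single points in all. Hence $v=0$ if and only if every unit selects exactly $2s$ blocks and $s^2$ single points.

*From $v=0$ to $K_{s,s}$.* One unit does not select $*$. It must select $2s$ vertices and $s^2$ edges among them. In a bipartite graph these form a $K_{s,s}$.

*From $K_{s,s}$ to $v=0$.* Let unit 1 select the $K_{s,s}$, and let all other units select $*$. For each of the other $e-s^2$ edges, let a separate unit select that edge and $2s-1$ vertices including its endpoints.

There remain $N'=N-1-e+s^2\ge N-e$ units, and the remaining vertex counts total $(2s-1)N'$. Each original vertex count lies in $[N/\nu,\,N-N/\nu+2]$, at most $e$ units have been used, and $N/\nu\ge e+2$. So each remaining count lies in $[0,N']$. List the remaining copies of the vertices, with copies of the same vertex consecutive, and deal them cyclically to the $N'$ units. Each unit receives $2s-1$ distinct vertices.

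Finally, the spare points have $s^2(N-1)-(e-s^2)$ copies in total, and at most $N/2$ copies each. Deal them in the same way to units $2,\dots,N$, placing last the units that hold an edge. Those units receive $s^2-1$ distinct spare points, and the others receive $s^2$. Every unit now has $2s$ blocks and $s^2$ single points, so $v=0$. $\square$

### A.4. The estimator

**Proof of Proposition 1.** (a) Independently for each $z$, allocate its $Np(z)$ ones to the units uniformly at random. The outcomes of any one unit are then independent Bernoulli variables. So the expected value of $v$ is
$$4^{-m}\sum_zp(z)\{1-p(z)\}=2^{-K}\cdot4\bar\sigma^2,$$
and some allocation has $v$ at most this.

(b) In the nested population, put $H_{iw}=2^{-m}\sum_xY_i(x,w)$. Both $H_{i0}$ and $H_{i1}$ are nonincreasing in $i$, so their covariance over units is nonnegative. Since $\tau_i=H_{i1}-H_{i0}$, the variance $v$ is at most the sum of their variances. By convexity, that sum is at most $2^{-m}\sum_zp(z)\{1-p(z)\}=2\bar\sigma^2$.

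(c) Both sides equal $t(1-t)$. $\square$

**Proof of Proposition 2.** Represent the assignment by a uniform random permutation, and let $n=N/2^K$. Then $N\hat V_{\rm N}=4\cdot2^{-K}\sum_zs_z^2$, where $s_z^2$ is the sample variance in cell $z$. Changing one binary outcome changes $s_z^2$ by at most $1/n$. A transposition therefore changes $N\hat V_{\rm N}$ by at most $8/N$. Revealing the permutation one entry at a time gives a martingale with $N$ increments bounded by $8/N$. Hence ${\rm Var}(N\hat V_{\rm N})\le64/N$.

By (9), each term of (4) has the form $Q(t)-2^{-j-1}A_r$, where $Q$ is an average of the 1-Lipschitz functions $q_l$. Thus $L$ is 1-Lipschitz in the $\ell_1$ norm. Equations (1) and (2), applied to each factor, give ${\rm Var}(\hat\tau_k)\le1/(N-1)$. Since $K\le\log_2N$,
$${\rm E}|L(\hat t,\hat a)-L(t,a)|\le K/\sqrt{N-1}\to0 .$$

Together with (1), these two estimates prove the expansion before truncation at zero. Theorem 1 gives $v\ge L(t,a)$, and $N{\rm Var}(\hat t)$ is bounded away from zero. So the truncation is inactive with probability tending to one.

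Finally, $\hat t=\sum_ic_{i,\pi(i)}$ for a uniform permutation $\pi$ and an array with $|c_{ij}|\le2/N$. Hoeffding (1951) showed that such a sum is asymptotically Normal if the largest squared entry of the doubly centered array is negligible relative to the variance of the sum. Here that ratio is $O(1/N)$. The coverage statement follows from this and the expansion. $\square$
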